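# On the number of Hessian–vector products needed to solve convex quadratic programs with sparse solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

If the optimal face of a strictly convex quadratic program is known and has $d$ free variables, conjugate gradients find the solution with about $d$ Hessian–vector products. It is shown that ignorance of the face costs only logarithmic factors. Suppose that the solution differs from a given point, such as the vector of lower bounds, in $d$ of its $n$ components, and that spectral bounds with ratio $\kappa$ are known for the reduced Hessian. Then a randomized algorithm returns the exact solution after an expected number of $O(1+d\log(2n\kappa)\log^2(2n))$ products. The bound holds for every polyhedron, without strict complementarity or a constraint qualification. At least $d-1$ products are necessary, and deterministic methods need $\Omega(n/\log n)$ products even for $d=1$ and $\kappa=O(n^4)$. The main tool is an algorithm that matches, up to a tolerance, the best of $N$ given points with a number of products logarithmic in $N$ and in the tolerance. The results concern oracle complexity in exact arithmetic: the work done between products can be exponential in $d$.

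**Keywords** Quadratic programming · Polyhedral constraints · Active set identification · Oracle complexity · Randomized algorithms

**Mathematics Subject Classification** 90C20 · 90C60 · 68W20

## 1 Introduction

This work concerns the quadratic program

$$\min f(x):=\tfrac12x^THx-c^Tx\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\},\tag{1}$$

where $A,b,c,l,u$ are given, infinite bounds are allowed, and the symmetric matrix $H$ is available only through products $z\mapsto Hz$.

Matrix-free methods for (1) commonly alternate gradient projection, which searches for the optimal face [2], with conjugate gradients on the current face [6, 10, 11, 14, 15]. For general polyhedra, di Serafino, Hager, Toraldo and Viola [5] split the projected gradient into a component that measures optimality within the face and a component that measures whether the face should be left. Their algorithm PSAQP divides its effort between the two tasks by comparing these components. This leads to the question of what each task inherently costs. Minimization on a face with $d$ free variables takes at most $d$ conjugate gradient steps, however ill conditioned the problem is. How many more products does it take to find the face?

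Known estimates of the identification time grow polynomially with the condition number $\kappa$. For bound constraints, gradient projection needs $O(\kappa\log(1/\delta))$ steps, where $\delta$ is a normalized strict complementarity margin [17]. Without assumptions on the solution, polynomial growth cannot be avoided. Even randomized methods for unconstrained problems need a number of products of order $\sqrt\kappa$ in high dimension [4, 21, 22], and of order $n$ when $\kappa$ is a suitable polynomial in $n$ [1].

Several methods exploit sparsity of the solution. Greedy selection takes a number of steps proportional to $d$ times a restricted condition number [20]. Conditional gradient methods have rates governed by the dimension of the optimal face, a growth constant and a complementarity margin [12]. Iterative sketching [18] uses a factor of $H$, and its cost depends on the width of the image of the tangent cone under that factor. Clarkson's sampling [3] is insensitive to conditioning, but its analysis needs the sampled subproblems to have sparse solutions too.

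One special case is easy. If $\nabla f$ vanishes at a solution with $d$ nonzero components and $H$ is nonsingular, then $2d$ Gaussian equations $(Hz)^Tx=z^Tc$ single out that solution among such vectors. In general, these equations are corrupted by an unknown dense vector of Lagrange multipliers.

We prove that identification nevertheless costs only logarithmic factors. Assume that the spectrum of $H$ on the null space of $A$ lies in a known interval $[\mu,L]$ with $\mu>0$, and let $\kappa=L/\mu$. If the solution differs from a known point in $d$ components, then it can be computed exactly with

$$O\big(1+d\,\log(2n\kappa)\,\log^2(2n)\big)$$

products in expectation. The constant is absolute, $d$ need not be known, and the solution may be degenerate. We are not aware of an earlier bound that is nearly linear in $d$ and polylogarithmic in $n$ and $\kappa$. For semidefinite Hessians we obtain a similar bound for matching, up to a tolerance, the best sparse feasible point in a given ball. We also show that no deterministic method satisfies the displayed bound. This applies in particular to deterministic matrix-free implementations of the two-phase methods above.

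Like the center of gravity method [16], our algorithms economize on information and not on arithmetic. They maintain a list of candidate solutions, which can be exponentially long in $d$. A cut through the centroid of such a list may remove very few candidates. We therefore add a randomized power iteration that improves a quadratic lower model of the objective. Its analysis borrows the idea of spectral filtering from robust statistics [9], and the trace-of-a-power potential from [7, 8]. The passage from approximate to exact solutions is in the spirit of the variable fixing of Tardos [23] and its quadratic version [13].

Section 2 describes the model and two elementary tools. Section 3 develops the elimination algorithm and applies it to sparse points. Section 4 contains the exact algorithm and the main theorem. Lower bounds are proved in Sect. 5, and Sect. 6 lists what remains open.

### 1.1 Notation

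The Euclidean and spectral norms are written $\|\cdot\|$, the coordinate vectors $e_i$, and the vector of ones $\mathbf 1$. The null space of $A$ is $N(A)$. Index sets used as subscripts select subvectors and submatrices. We write $B\preceq C$ if $C-B$ is positive semidefinite. All constants in $O(\cdot)$ are absolute.

## 2 The oracle model and a composite formulation

**Definition 1** A *method* knows all problem data except the Hessian. It chooses vectors adaptively, possibly at random, and receives their products with the Hessian. Its *cost* is the number of products. Computations on known data are exact and free.

**Assumption 1** The set $\Omega$ is nonempty, and numbers $0<\mu\le L$ are known such that $\mu\|v\|^2\le v^THv\le L\|v\|^2$ for all $v\in N(A)$. We set $\kappa=L/\mu$.

Under Assumption 1, problem (1) has a unique solution $x^*$. We fix a known reference point $\bar x\in\mathbb R^n$, not necessarily feasible, and define

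$$d:=|\{i: x_i^*\ne\bar x_i\}|.$$

If there are only lower bounds and $\bar x=l$, then $d$ is the number of free variables at $x^*$. With two-sided bounds and $\bar x=l$, variables at their upper bounds are counted as well.

It is convenient to work with the more general problem

$$\min_{y\in\mathbb R^n}F(y):=\psi(y)+\tfrac12y^TKy,\tag{2}$$

where $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a known closed proper convex function and $K\succeq0$ is accessed through products.

To put (1) in this form, let $P$ be the orthogonal projector onto $N(A)$ and let $x^0$ be the projection of $\bar x$ onto $\{x:Ax=b\}$. Set

$$K=PHP+\mu(I-P),\qquad \psi(y)=\begin{cases}\nabla f(x^0)^TPy&\text{if }\bar x+y\in\Omega,\\+\infty&\text{otherwise.}\end{cases}\tag{3}$$

If $\bar x+y\in\Omega$, then $\bar x+y=x^0+Py$ and $(I-P)y=x^0-\bar x$. Hence $F(y)-f(\bar x+y)$ is constant on the feasible set. The minimizer $y^*=x^*-\bar x$ of $F$ has $d$ nonzero components, and $\mu I\preceq K\preceq LI$. Forming $\psi$ costs one product, and so does each multiplication by $K$.

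In the rest of this section, $\mu I\preceq K\preceq LI$ and $y^*$ is the solution of (2). We measure stationarity by the length of a proximal gradient step:

$$r(y):=\|y-\mathcal T(y)\|,\qquad \mathcal T(y):=\operatorname*{argmin}_v\Big\{\psi(v)+\tfrac L2\|v-y+Ky/L\|^2\Big\}.$$

Evaluating $r(y)$ costs one product, and evaluating $r(0)$ costs none. The next two lemmas are standard.

**Lemma 1** *For every $y\in\mathbb R^n$,* $\ \|y-y^*\|\le\kappa\, r(y)\le2\kappa\|y-y^*\|$.

**Proof** Proximal maps are nonexpansive and $\|I-K/L\|\le1-1/\kappa$. Since $\mathcal T(y^*)=y^*$, we have $\|\mathcal T(y)-y^*\|\le(1-1/\kappa)\|y-y^*\|$. Both inequalities follow from the triangle inequality. □

**Lemma 2** *Let $\mathcal I,\mathcal J$ partition the indices. After $|\mathcal J|$ products, problem (2) can be replaced by a problem of the same form in the variables $y_{\mathcal I}$, with the same bounds $\mu,L$ and with solution $y^*_{\mathcal I}$. Each product with the new matrix costs one product with $K$, and $y^*_{\mathcal J}$ is recovered from $y^*_{\mathcal I}$ at no cost.*

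**Proof** Compute the columns $Ke_j$, $j\in\mathcal J$, and define

$$K'=K_{\mathcal{II}}-K_{\mathcal{IJ}}K_{\mathcal{JJ}}^{-1}K_{\mathcal{JI}},\qquad w(y)=y_{\mathcal J}+K_{\mathcal{JJ}}^{-1}K_{\mathcal{JI}}y_{\mathcal I}.$$

Only the block $K_{\mathcal{II}}$ is unknown. We have $y^TKy=y_{\mathcal I}^TK'y_{\mathcal I}+w(y)^TK_{\mathcal{JJ}}w(y)$. Thus $y_{\mathcal I}^TK'y_{\mathcal I}=\min_{y_{\mathcal J}}y^TKy$, which gives $\mu I\preceq K'\preceq LI$. The function

$$\psi'(y_{\mathcal I})=\min_{y_{\mathcal J}}\big\{\psi(y)+\tfrac12w(y)^TK_{\mathcal{JJ}}w(y)\big\}$$

is known. Since $\psi$ has an affine minorant, the expression in braces is coercive in $y_{\mathcal J}$, locally uniformly in $y_{\mathcal I}$. Hence $\psi'$ is closed, proper and convex, and the minimum is attained when finite [19, Theorem 1.17 and Proposition 2.22]. Finally, $\psi'(y_{\mathcal I})+\frac12y_{\mathcal I}^TK'y_{\mathcal I}=\min_{y_{\mathcal J}}F(y)$. So the new problem is solved by $y^*_{\mathcal I}$, and $y^*_{\mathcal J}$ is the unique minimizer in the definition of $\psi'(y^*_{\mathcal I})$. □

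## 3 Elimination of candidate solutions

In this section $K$ may be singular. Given a nonempty finite set $X\subset\operatorname{dom}\psi$ of candidates and a tolerance $\tau>0$, we look for a point $\hat y$ in the convex hull of $X$ such that

$$F(\hat y)\le\min_{y\in X}F(y)+\tau.\tag{4}$$

We do not assume that $X$ contains a minimizer of $F$.

Algorithm 1 keeps an incumbent $\hat y$ and a known matrix $M$ with $0\preceq M\preceq K$. They define a convex lower model, a slack and a set of surviving candidates:

$$m(y)=\psi(y)+\tfrac12y^TMy,\qquad s(y)=F(\hat y)-m(y),\qquad Y=\{y\in X:s(y)>\tau\}.\tag{5}$$

---

**Algorithm 1** (Elimination)

1. Set $M=0$. Choose $\hat y\in\operatorname{argmin}_X\psi$, evaluate $F(\hat y)$, and form $Y$ by (5). Set $q=\lceil\log_2n\rceil$.
2. If $Y=\emptyset$, return $\hat y$.
3. Set $R=K-M$, $\ C=\sum_{y\in Y}yy^T$ and $\bar y=|Y|^{-1}\sum_{y\in Y}y$.
4. *(Averaging)* Evaluate $F(\bar y)$. If $F(\bar y)<F(\hat y)$, set $\hat y=\bar y$.
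5. *(Power iteration)* Draw $z^0\sim\mathcal N(0,C)$. Compute $z=(CR)^qz^0$ and $w=Rz$.
6. *(Model update)* If $z^Tw>0$, set $M=M+ww^T/(z^Tw)$.
7. Update $Y$ by (5) and go to Step 2.

---

The matrix $R$ is never formed, and one iteration costs $q+2$ products. Step 6 is the symmetric rank-one update. It preserves $M\preceq K$ because $(y^TRz)^2\le(y^TRy)(z^TRz)$. Consequently $m\le F$ at all times, slacks never increase, and $Y$ never gains an element. When $Y$ is empty, (4) holds.

To analyze one iteration, let $p=2q+2$ and define, at its start,

$$a_y=R^{1/2}y,\qquad G=\sum_{y\in Y}a_ya_y^T=R^{1/2}CR^{1/2},\qquad \sigma_y^2=a_y^TG^{p-1}a_y,$$

$$S=\sum_{y\in Y}s(y),\qquad \Phi=\operatorname{tr}G^p=\sum_{y\in Y}\sigma_y^2.$$

The subscript $+$ marks the corresponding quantities at the start of the next iteration.

**Lemma 3** *For every outcome of the iteration,* $\ \Phi_+\le\sum_{y\in Y_+}\sigma_y^2$.

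**Proof** Let $\widetilde G=R^{1/2}C_+R^{1/2}$, so that $0\preceq\widetilde G\preceq G$. The matrices $G_+$ and $\widetilde G$ have the same eigenvalues as $C_+^{1/2}R_+C_+^{1/2}$ and $C_+^{1/2}RC_+^{1/2}$, respectively. Since $R_+\preceq R$, it follows that $\Phi_+\le\operatorname{tr}\widetilde G^p$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\widetilde G$ with eigenvalues $\gamma_i$. By Jensen's inequality,

$$v_i^TG^{p-1}v_i\ge(v_i^TGv_i)^{p-1}\ge\gamma_i^{p-1}.$$

Multiplying by $\gamma_i$ and summing gives $\operatorname{tr}\widetilde G^p\le\operatorname{tr}(G^{p-1}\widetilde G)=\sum_{y\in Y_+}\sigma_y^2$. □

The next lemma is the key estimate. If $G$ is small, the model is accurate at $\bar y$ and averaging makes progress. If $G$ is large, the model update either consumes a fixed share of the total slack or removes the candidates responsible for the size of $G$.

**Lemma 4** *Let $W=|Y|\,S\,(\Phi+\tau^p)$. If $Y\neq\emptyset$, then, conditionally on the past,*

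$$\mathbb E\,W_+\le\big(1-\tfrac1{640}\big)W.$$

**Proof** None of the three factors of $W$ can increase. We distinguish two cases.

*Case (a): $\|G\|\le S$.* The matrix with columns $a_y$, $y\in Y$, has squared norm $\|G\|$. Therefore

$$\bar y^TR\bar y=\frac{1}{|Y|^2}\Big\|\sum_{y\in Y}a_y\Big\|^2\le\frac{\|G\|}{|Y|}\le\frac S{|Y|}.$$

By convexity of the model, $m(\bar y)\le F(\hat y)-S/|Y|$. Hence

$$F(\bar y)=m(\bar y)+\tfrac12\bar y^TR\bar y\le F(\hat y)-\frac{S}{2|Y|},$$

and Step 4 lowers every slack by at least $S/(2|Y|)$. With $\theta=|Y_+|/|Y|$ we get $S_+\le(1-\theta/2)S$. Thus $|Y_+|S_+\le\theta(1-\theta/2)|Y|S\le\frac12|Y|S$, and $W_+\le W/2$.

*Case (b): $\|G\|>S$.* The vector $v=R^{1/2}z=G^qR^{1/2}z^0$ is centered Gaussian with covariance $G^{p-1}\ne0$. In particular, $v\neq0$ almost surely, and Step 6 increases $m(y)$ by

$$\frac{(y^TRz)^2}{2z^TRz}=\frac{(a_y^Tv)^2}{2\|v\|^2}.$$

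Fix $y\in Y$. The variable $a_y^Tv$ is centered Gaussian with variance $\sigma_y^2$, so the event $|a_y^Tv|<\sigma_y/2$ has probability at most $1/\sqrt{2\pi}<0.4$. By Markov's inequality, the event $\|v\|^2>10\operatorname{tr}G^{p-1}$ has probability at most $0.1$. Therefore

$$\mathbb P\big(s_+(y)\le s(y)-t_y\big)\ge\tfrac12,\qquad t_y:=\frac{\sigma_y^2}{80\operatorname{tr}G^{p-1}}.\tag{6}$$

Hölder's inequality and $p\ge\log_2n$ give $\operatorname{tr}G^{p-1}\le n^{1/p}\Phi^{1-1/p}\le2\Phi^{1-1/p}$. It follows that

$$\sum_{y\in Y}t_y\ge\frac{\Phi^{1/p}}{160}\ge\frac{\|G\|}{160}>\frac S{160}.\tag{7}$$

Split $Y$ into $Y_1=\{y\in Y:t_y<s(y)\}$ and $Y_2=Y\setminus Y_1$. These sets are determined by the past, and one of them carries at least half of the sum in (7).

Suppose that $Y_1$ does. When the event in (6) occurs for $y\in Y_1$, the contribution of $y$ to $S$ drops by at least $t_y$, whether or not $y$ survives. By linearity of expectation,

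$$\mathbb E\,S_+\le S-\tfrac12\sum_{y\in Y_1}t_y\le\big(1-\tfrac1{640}\big)S.$$

Suppose that $Y_2$ does. Since $t_y$ is proportional to $\sigma_y^2$, we have $\sum_{y\in Y_2}\sigma_y^2\ge\Phi/2$. By (6), each $y\in Y_2$ leaves $Y$ with probability at least $1/2$. Lemma 3 gives $\mathbb E\,\Phi_+\le\frac34\Phi$. Moreover, $\Phi\ge\|G\|^p>S^p>\tau^p$, so

$$\mathbb E(\Phi_++\tau^p)\le\tfrac78(\Phi+\tau^p).$$

In either situation the other two factors of $W$ do not increase, and the claim follows. □

**Theorem 1** *Let $K\succeq0$, let $X\subset\operatorname{dom}\psi$ have $N\geq1$ elements, and let $\Delta\ge\tau$ satisfy $\frac12y^TKy\le\Delta$ on $X$. With probability one, Algorithm 1 stops at a point $\hat y$ of the convex hull of $X$ that satisfies (4). Its expected cost is*

$$O\big(\log(2N\Delta/\tau)\,\log^2(2n)\big).$$

**Proof** Initially $s(y)=F(\hat y)-\psi(y)\le F(\hat y)-\psi(\hat y)\le\Delta$ on $X$, and $\Phi\le(\operatorname{tr}G)^p\le(2N\Delta)^p$. The initial value $W_0$ of $W$ therefore satisfies

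$$W_0/\tau^{p+1}\le(2N\Delta/\tau)^{p+2}.$$

We have $W\ge\tau^{p+1}$ while $Y\ne\emptyset$, and $W=0$ afterwards. By Lemma 4 and Markov's inequality, the probability that more than $j$ iterations are performed is at most $(2N\Delta/\tau)^{p+2}e^{-j/640}$. Summing the minimum of this number and $1$ over $j\ge0$ bounds the expected number of iterations by $O(p\log(2N\Delta/\tau))$. Each iteration costs $q+2$ products, and both $p$ and $q+2$ are $O(\log(2n))$. □

We now take the candidates from a grid of sparse vectors.

**Definition 2** For an integer $k\ge1$, $\rho>0$ and $\varepsilon\in(0,1]$, let $D(k,\rho,\varepsilon)$ be the set of all $y\in\mathbb R^n$ with $\|y\|\le\rho$ that have at most $k$ components of magnitude at least $\varepsilon\rho/\sqrt n$.

This set contains every vector of norm at most $\rho$ with at most $k$ nonzero components.

**Theorem 2** *Let $0\preceq K\preceq LI$, and let $L>0$, $k$, $\rho$ and $\varepsilon$ be given. There is a randomized method with expected cost*

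$$O\big(k\log(2n/\varepsilon)\log^2(2n)\big)$$

*that either correctly reports that $F=+\infty$ on $D(k,\rho,\varepsilon)$, or returns $\hat y\in\operatorname{dom}\psi$ such that*

$$F(\hat y)\le F(y)+5\varepsilon L\rho^2\qquad\text{for all }y\in D(k,\rho,\varepsilon).$$

**Proof** Let $h=\varepsilon\rho/\sqrt n$, and let $Z$ consist of the vectors in $h\mathbb Z^n$ of norm at most $\rho$ with at most $k$ nonzero components. Each is a sum of $k$ vectors $\nu he_i$ with $\nu\in\mathbb Z$ and $|\nu|\le\sqrt n/\varepsilon$. Hence $|Z|\le(3n^{3/2}/\varepsilon)^k$.

For each $v\in Z$ such that the cube $\{y:\|y-v\|_\infty\le h\}$ meets $\operatorname{dom}\psi$, choose a minimizer $y(v)$ of $\psi$ on that cube. Let $X$ be the set of these points. No product is needed to form it.

Let $y\in D(k,\rho,\varepsilon)\cap\operatorname{dom}\psi$. Rounding its components toward zero to multiples of $h$ gives some $v\in Z$ whose cube contains $y$. Then $\psi(y(v))\le\psi(y)$ and $\|y(v)-y\|\le2\varepsilon\rho$, so

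$$F(y(v))\le F(y)+2\varepsilon L\rho^2+2\varepsilon^2L\rho^2\le F(y)+4\varepsilon L\rho^2.$$

In particular, if $X$ is empty then no such $y$ exists, and we report this. Otherwise we run Algorithm 1 with $\tau=\varepsilon L\rho^2$. All points of $X$ have norm at most $2\rho$, so Theorem 1 applies with $\Delta=2L\rho^2$ and gives the result. □

**Remark 1** Theorem 2 involves no restricted eigenvalue condition, and it does not require a minimizer of $F$ to be sparse. The returned point may be dense.

## 4 Exact solution of strictly convex problems

A single application of Theorem 2 would reveal the support of $y^*$ only if $\varepsilon$ were chosen according to the smallest nonzero component of $y^*$. This component can be arbitrarily small for nearly degenerate problems. Algorithm 2 instead works on one scale at a time. It certifies that the largest components are nonzero and removes them by Lemma 2. Theorem 2 allows it to disregard the much smaller components until their turn comes.

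Below, $n$ in the definition of $\Lambda$ is the original dimension. The symbols $F$, $r$ and $y^*$ refer to the current reduced problem.

---

**Algorithm 2** (Exact solution)

1. Set $\Lambda=4n\kappa$ and $\varepsilon=\Lambda^{-7}$.
2. If no variables remain or $r(0)=0$, set the remaining variables to zero, recover the removed ones in reverse order by Lemma 2, and stop.
3. Set $\rho=\kappa\,r(0)$ and $\eta=\rho\Lambda^{-2}$.
4. For $k=1,2,4,\dots$, run the method of Theorem 2 with $(k,\rho,\varepsilon)$, until it returns a point $\hat y$ with $\kappa\,r(\hat y)\le\eta$.
5. Remove the variables in $\mathcal J=\{i:|\hat y_i|>\eta\}$ by Lemma 2, and go to Step 2.

---

We call one pass through Steps 3–5 a *stage*.

**Lemma 5** *Let $\mu I\preceq K\preceq LI$ with $\mu>0$. In a given stage, let $k^*$ be the number of current variables with $|y_i^*|\ge\rho\Lambda^{-8}$. Then:*

*(a) $\|y^*\|\le\rho$ and $k^*\ge1$;*

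*(b) Step 4 ends no later than the first call with $k\ge k^*$;*

*(c) $\mathcal J$ is nonempty, and $y_i^*\ne0$ for all $i\in\mathcal J$;*

*(d) if another stage follows, its value of $\rho$ is at most $\rho/\Lambda$.*

**Proof** Lemma 1 gives $\|y^*\|\le\rho\le2\kappa\|y^*\|$. So some component of $y^*$ has magnitude at least $\rho/(2\kappa\sqrt n)\ge\rho/\Lambda$. This proves (a).

The threshold in Definition 2, taken in the current dimension, is at least $\varepsilon\rho/\sqrt n\ge\rho\Lambda^{-8}$. Thus $y^*\in D(k,\rho,\varepsilon)$ whenever $k\ge k^*$. For such $k$, Theorem 2 and strong convexity yield

$$\tfrac\mu2\|\hat y-y^*\|^2\le F(\hat y)-F(y^*)\le5\varepsilon L\rho^2.$$

Using Lemma 1 and $\Lambda^3\ge64\kappa^3$, we obtain

$$(\kappa\,r(\hat y))^2\le4\kappa^2\|\hat y-y^*\|^2\le40\kappa^3\Lambda^{-7}\rho^2\le\eta^2,$$

which proves (b).

Any point accepted in Step 4 satisfies $\|\hat y-y^*\|\le\eta$, by Lemma 1. Hence $y_i^*\ne0$ on $\mathcal J$, while $|y_i^*|\le2\eta$ on its complement $\mathcal I$. It follows that

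$$2\kappa\|y^*_{\mathcal I}\|\le4\kappa\sqrt n\,\eta\le\rho/\Lambda.\tag{8}$$

If $\mathcal J$ were empty, (8) would contradict $0<\rho\le2\kappa\|y^*\|$. This proves (c). The next problem has solution $y^*_{\mathcal I}$, so (d) follows from (8) and Lemma 1. □

We can now prove the main result.

**Theorem 3** *Suppose that $\mu I\preceq K\preceq LI$ for known $0<\mu\le L$, and that the solution of (2) has $d$ nonzero components. With probability one, Algorithm 2 stops and returns the exact solution. It does not use $d$, and its expected cost is*

$$O\big(d\,\log(2n\kappa)\,\log^2(2n)\big).$$

*Consequently, under Assumption 1, problem (1) can be solved exactly with one additional product, where $d$ is the number of components in which $x^*$ differs from the given point $\bar x$.*

**Proof** By Lemma 5(c), there are at most $d$ stages, and Step 5 costs at most $d$ products in total. Each stage ends with probability one, by Theorem 2 and Lemma 5(b). By Lemma 1, $r(0)=0$ holds exactly when the current solution is zero. The output is therefore correct, by Lemma 2. Repeated use of that lemma also shows that a product with any reduced matrix costs one product with the original matrix.

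Let $\omega=\log(2n\kappa)\log^2(2n)$. Since $\log(2n/\varepsilon)=O(\log(2n\kappa))$, a call with parameter $k$ in Step 4, together with the evaluation of $r(\hat y)$, has expected cost $O(k\omega)$. By Lemma 5(a) and (b), the values of $k$ used in a stage sum to less than $4k^*$. Conditionally on the earlier stages, Step 4 thus has expected cost $O(k^*\omega)$.

It remains to add up the numbers $k^*$. The optimal value $y_i^*$ of a variable does not change when other variables are removed. By Lemma 5(a), variable $i$ is counted in $k^*$ only in stages for which

$$|y_i^*|\le\rho\le\Lambda^8|y_i^*|.$$

This never happens if $y_i^*=0$. Otherwise it happens in at most nine stages, by Lemma 5(d). Hence the numbers $k^*$ sum to at most $9d$ in every run, and the total expected cost is $O(d\omega)$. The last assertion follows from (3). □

**Remark 2** The estimate does not involve the conditioning of $A$, the size of the multipliers or the distance from the free variables to their bounds. Since $\psi$ is arbitrary, it also covers general closed convex feasible sets and strictly convex $\ell_1$-regularized quadratic problems.

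**Remark 3** For problem (1), all auxiliary minimizations are convex quadratic programs with known data. However, a candidate list can have $(2n\kappa)^{O(d)}$ elements. Theorem 3 is therefore not a polynomial bound on running time.

## 5 Lower bounds

### 5.1 Randomized methods

The factor $d$ in Theorem 3 is necessary even when the optimal face is known. The following dimension count is folklore and is included for completeness. See [1] for lower bounds that also apply to approximate solutions.

**Theorem 4** *Let $2\le d\le n$. Every randomized method that solves (1) exactly with probability one has expected cost at least $d-1$ on some instance with $\Omega=\mathbb R^n_+$, $\kappa\le2$ and solution supported on $\{1,\dots,d\}$.*

**Proof** Take $H=\operatorname{diag}(K,I)$ and $c=(\mathbf 1,-\mathbf 1)$, with leading blocks of size $d$. For $K$ in a small open neighborhood $\mathcal U$ of the identity, we can take $\kappa\le2$, and $x^*=(K^{-1}\mathbf 1,0)$ with $K^{-1}\mathbf 1>0$. A product with $H$ amounts to a product with $K$.

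Let $K$ have the standard Gaussian distribution on symmetric matrices, and fix the random choices of the method. Outside $\mathcal U$, define its behavior arbitrarily where necessary. Treat the first $d$ components of the output as one more query. Discard linearly dependent queries, and pad or truncate the sequence to obtain independent, adaptively chosen vectors $z_1,\dots,z_{d-1}$. If $K\in\mathcal U$ and the method succeeds with at most $d-2$ products, then $\mathbf 1\in\operatorname{span}(Kz_1,\dots,Kz_{d-1})$. We show that this has probability zero.

Let $t\le d-1$, $Z=(z_1,\dots,z_{t-1})$ and $B=KZ$. Given the first $t-1$ answers, $Kz_t$ has a nondegenerate Gaussian distribution on the affine space $\{w:Z^Tw=B^Tz_t\}$, which has dimension $d-t+1\ge2$. Suppose that $Z^TB$ is invertible, as it is when $K\in\mathcal U$, and that $\mathbf 1\notin\operatorname{range}B$. Then $\mathbf 1$ enters the span at step $t$ only if $Kz_t=Ba+\beta\mathbf 1$ for some $a$ and $\beta$. Within the affine space, $\beta$ determines $a$. These points form a line, which has probability zero.

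Conditioning on $K\in\mathcal U$ and averaging over the random choices, we find that the method uses at least $d-1$ products almost surely. □

### 5.2 Deterministic methods

For $d=1$ and $\kappa$ polynomial in $n$, Theorem 3 gives an expected cost of $O(\log^3(2n))$. Without randomization, almost $n$ products can be necessary.

**Theorem 5** *Let $n\ge2$, $\Omega=\mathbb R^n_+$, $c=\mathbf 1$, $\mu=1/(24n^3)$ and $L=2n$. Consider a deterministic method that uses at most $T\le(n-2)/\log_2(2n+1)$ products. There is a matrix $H$ with $\mu I\preceq H\preceq LI$ such that the solution of (1) is a coordinate vector and the output of the method is at distance at least $1/\sqrt2$ from it.*

**Proof** We may assume that exactly $T$ queries $z_1,\dots,z_T$ are made. We construct the answers together with index sets $\emptyset=\mathcal P_0\subseteq\mathcal P_1\subseteq\dots\subseteq\mathcal P_T$.

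*The index sets.* Let $V_t$ have orthonormal columns spanning $z_1,\dots,z_t$, obtained from $V_{t-1}$ by appending at most one column. At time $t$, write $v_j^T$ for the rows of $V_t$, and let $V_{\mathcal P}$ be the matrix of the rows indexed by $\mathcal P$. Starting from $\mathcal P=\mathcal P_{t-1}$, add indices $j\notin\mathcal P$ one at a time, as long as one of them satisfies

$$2n\,v_j^T(I+2nV_{\mathcal P}^TV_{\mathcal P})^{-1}v_j\ge1.$$

Call the resulting set $\mathcal P_t$. Each addition at least doubles

$$\det(I+2nV_{\mathcal P}^TV_{\mathcal P})=\det(I+2nV_{\mathcal P}V_{\mathcal P}^T).$$

This determinant starts at $1$, does not decrease when a column is appended, and never exceeds $(2n+1)^T$. Hence $|\mathcal P_T|\le T\log_2(2n+1)\le n-2$.

For $\mathcal P=\mathcal P_t$, every vector $a$ and every index $j$ satisfy

$$(v_j^Ta)^2\le\frac{\|a\|^2}{2n}+\|V_{\mathcal P}a\|^2.$$

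This is trivial for $j\in\mathcal P$, and follows from the stopping rule and the Cauchy–Schwarz inequality otherwise. Summing over $j$ gives $\|a\|^2\le2n\|V_{\mathcal P}a\|^2$. Therefore, for each $y\in\mathbb R^n$, there is a vector $y^t$ supported on $\mathcal P_t$ such that

$$V_t^Ty^t=V_t^Ty,\qquad\|y^t\|\le\sqrt{2n}\,\|y\|.\tag{9}$$

*The answers.* Let $\Pi_t$ be the orthogonal projector onto the space of vectors supported on $\mathcal P_t$ and orthogonal to $z_1,\dots,z_{t-1}$. Answer the query $z_t$ by

$$(\mathbf 1\mathbf 1^T+\Pi_1+\dots+\Pi_t)z_t.$$

After the last query, take any $j\notin\mathcal P_T$. Put $\mathcal P_{T+1}=\{1,\dots,n\}\setminus\{j\}$, define $\Pi_{T+1}$ in the same way, and set

$$E=\Pi_1+\dots+\Pi_{T+1},\qquad H=\mathbf 1\mathbf 1^T+E.$$

Since $\Pi_sz_t=0$ for $s>t$, this matrix agrees with all the answers. Also $Ee_j=0$, so $He_j=\mathbf 1$ and $\nabla f(e_j)=0$.

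*The spectrum.* Clearly $\|H\|\le n+T+1\le2n$. Let $y$ satisfy $y_j=0$. Take $y^1,\dots,y^T$ from (9), and put $y^0=0$ and $y^{T+1}=y$. Each difference $y^t-y^{t-1}$ lies in the range of $\Pi_t$ and has norm at most $2\sqrt{2n}\|y\|$. Consequently,

$$\|y\|^2=\sum_{t=1}^{T+1}(\Pi_ty)^T(y^t-y^{t-1})\le(y^TEy)^{1/2}\big(8n(T+1)\big)^{1/2}\|y\|,$$

and so $\|y\|^2\le8n^2y^TEy$. Now write an arbitrary $x$ as $x_je_j+y$ with $y_j=0$. Then $x_j=\mathbf 1^Tx-\mathbf 1^Ty$ and $x^TEx=y^TEy$. Hence

$$\|x\|^2\le2(\mathbf 1^Tx)^2+3n\|y\|^2\le24n^3\,x^THx.$$

Thus $\mu I\preceq H\preceq LI$, and $e_j$ is the unique solution of (1). There are at least two admissible choices of $j$. They produce the same answers, and hence the same output, while their solutions are at distance $\sqrt2$ from each other. □

## 6 Conclusions

For strictly convex quadratic programs with known spectral bounds, a solution that differs from a known point in $d$ components can be found exactly with $d$ Hessian–vector products in expectation, up to factors logarithmic in the dimension and the condition number. For problems in standard form, identifying the optimal face thus requires little more information than minimizing over it, regardless of degeneracy and of the constraint matrix. The linear dependence on $d$ is optimal, and randomization is indispensable.

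Two questions are left open. The first is whether the factor $\log(2n\kappa)$ can be replaced by a power of $\log(2n)$ while keeping the bound linear in $d$. The second is whether a comparable number of products can be achieved with polynomial work between them. By Theorem 5, a two-phase method with that property would have to make random choices.
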